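# A Note on Speed Scaling with OR-Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider makespan minimization for $n$ jobs on $m$ speed scalable processors with power $s^\alpha$ and an energy budget, when a job may start as soon as *one* of its predecessors is completed. At fixed speeds this problem has a $(2-\frac1m)$-approximation algorithm, and it is polynomial for unit jobs and for $m\ge n$. The framework of [Bampis et al., SPAA'14] carries approximation ratios over to speed scaling whenever they are certified by linear lower bounds. We show that, unless P = NP, it cannot be extended to minima of linear functions. For every fixed rational $\alpha>1$, our problem is NP-hard to approximate within any constant, even with unit works and $m=n$. Unless NP has quasi-polynomial time algorithms, no quasi-polynomial time algorithm achieves a ratio of $(\log n)^{\kappa-\varepsilon}$, where $\kappa=\min\{1,\frac1{\alpha-1}\}$. The exponent $\kappa$ is optimal: we give an $O((\log n)^\kappa)$-approximation, in polynomial time for $\alpha\le2$ and in quasi-polynomial time for $\alpha>2$.

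**Categories and Subject Descriptors**

F.2.2 [**Analysis of algorithms and problem complexity**]: Sequencing and scheduling

**Keywords**

Speed scaling; OR-precedence constraints; Hardness of approximation; Approximation algorithms

## 1. INTRODUCTION

A processor that can change its speed trades time for energy. In the model of Yao et al. [15], running at speed $s$ draws power $s^\alpha$ for a constant $\alpha>1$. The traditional value is $\alpha=3$, while values below 2 have been reported for real devices [14]. A basic task in this model is to finish a set of jobs as early as possible with a given amount of energy.

Pruhs et al. [11] studied this task on $m$ processors with precedence constraints and obtained a ratio polylogarithmic in $m$. Bampis, Letsios and Lucarelli [2] reduced it to $2-\frac1m$, which is Graham's ratio for fixed speeds [5]. They also extracted a general principle [2, Theorem 3]. Suppose that a fixed-speed algorithm is always within a factor $\rho$ of $\max_k f_k(\vec x)$, where the $f_k$ are lower bounds on the makespan that are *linear* in the processing times $\vec x$. Then a convex program can choose the speeds, and the ratio $\rho$ is preserved. The method has since been used for energy minimization under a deadline [13].

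This raises the question of how far the principle extends. We test it on a close relative of the problem in [2]. Under *OR-precedence constraints*, a job waits for one of its predecessors instead of all of them. At fixed speeds, list scheduling remains a 2-approximation, the preemptive problem is polynomial [7], and so is the problem with unit jobs [8]. Graham's two lower bounds still certify the ratio $2-\frac1m$. The only difference is that each job is delayed by the shortest chain leading to it, so its lower bound is a minimum of linear functions.

In this note, we show that this difference destroys the transfer, and we determine the loss. Fix a rational $\alpha>1$ and let
$$\kappa=\min\Big\{1,\frac1{\alpha-1}\Big\}.$$
Under an energy budget, the problem with $n$ jobs is NP-hard to approximate within any constant. It has no $(\log n)^{\kappa-\varepsilon}$-approximation in quasi-polynomial time, unless NP has quasi-polynomial time algorithms. Both statements hold for unit works and $m=n$, where breadth-first search solves the fixed-speed problem. Conversely, we give an $O(\log n)$-approximation in polynomial time and an $O((\log n)^{1/(\alpha-1)})$-approximation in quasi-polynomial time. Under the above assumption, the optimal exponent for quasi-polynomial time is therefore $\kappa$. For $\alpha\le2$ it is also the optimal exponent for polynomial time.

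We know of no earlier result on this speed scaling problem. The closest work is in network design. Our reduction uses the idea of Halperin and Krauthgamer [6], from their hardness proof for group Steiner tree, of composing a covering problem with itself so that small losses accumulate. Their result does not apply directly. A Steiner tree may ignore vertices, whereas a schedule must execute every job, and any cheap way of executing the useless jobs also gives a shortcut to the useful ones. Our main step is a construction with several scales, in which a long shortcut must be followed by a long hard covering instance. On the algorithmic side, the quasi-polynomial Steiner tree algorithm of Ghuge and Nagarajan [4], applied to a time-expanded graph, would give the exponent $\frac2{\alpha-1}$. We halve it by exploiting the requirement that every job is executed.

***Organization of the Paper.*** Section 2 defines the problem and recalls the fixed-speed case. Section 3 proves the lower bound, and Section 4 gives the two algorithms. Section 5 states the remaining questions.

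## 2. OR-PRECEDENCE CONSTRAINTS

***Problem Statement and Notation.*** An instance of $\mathrm{OR}_S$ has $m$ processors, a budget $E$, a set $\mathcal J$ of $n$ jobs with works $w_j>0$, and a directed acyclic graph $G$ on $\mathcal J$. The *predecessors* of a job are its in-neighbors, and a *chain* is a directed path. A job without predecessors is a *source* and may start at time 0. Any other job may start once at least one of its predecessors is completed. Jobs are not preempted. Executing job $j$ in time $x_j$ costs energy $w_j^\alpha x_j^{1-\alpha}$. We seek a schedule of minimum makespan with energy at most $E$.

By convexity, executing total work $W$ in total processing time $x$ costs at least $W^\alpha x^{1-\alpha}$, with equality at constant speed. In a given schedule, we assign to each job other than a source a *parent*, namely a predecessor that is completed when the job starts. This defines a forest. Hidden constants may depend on $\alpha$. Quasi-polynomial time means $2^{(\log N)^{O(1)}}$ on inputs of size $N$, and QP is the corresponding deterministic class.

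***The Classical Problem.*** For fixed processing times $\vec x$, let $D_j(\vec x)$ be the least total processing time of a chain from a source to $j$. Every schedule has makespan at least
$$\max\Big\{\frac1m\sum_{j\in\mathcal J}x_j,\ \max_{j\in\mathcal J}D_j(\vec x)\Big\}.\tag{1}$$
Keep, for each job, only its predecessor on a shortest chain. The result is a forest of ordinary precedence constraints, on which list scheduling [5] is within a factor $2-\frac1m$ of (1). If $m\ge n$, it attains (1). Thus all the ingredients required in [2] are present, except that $D_j$ is a minimum of linear functions.

## 3. THE LOWER BOUND

***Reduction's Ingredients.*** We start from the hardness of label cover, in the regular form obtained from [3].

THEOREM 1. [1, 12] *Given a 3SAT formula of size $N$ and $\delta\in(0,\frac12]$, one can construct in time $N^{O(\log(1/\delta))}$ a biregular bipartite graph with sides $L,R$, label sets $\Sigma_L,\Sigma_R$ of size $\delta^{-O(1)}$, and a map $\pi_{ur}:\Sigma_L\to\Sigma_R$ for each edge $ur$, such that the following holds. Say that a labeling satisfies $ur$ if $\pi_{ur}$ maps the label of $u$ to the label of $r$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\delta$ of them.*

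We turn this into a set system with a variant of the gadget of Lund and Yannakakis [9]. The *density* of a subset is its size divided by that of the ground set.

LEMMA 1. *Given a formula of size $N$ and an integer $H\ge4$, one can construct in time $N^{O(\log H)}$ a set $U$ and an indexed family $\mathcal S$ of subsets of $U$, all of the same density $\sigma>0$, such that:*

*(a) if the formula is satisfiable, then some $1/\sigma$ members of $\mathcal S$ partition $U$;*

*(b) otherwise, for all $\mathcal F\subseteq\mathcal S$ and $\eta\in[\frac1H,\frac14]$, the union of $\mathcal F$ has density at most $(1-\eta)\sigma|\mathcal F|+2\eta^2$.*

PROOF. Apply Theorem 1 with $\delta=H^{-2}$. Identify the labels of $\Sigma_R$ with distinct nonzero vectors of $\mathbb F_2^d$, where $d=O(\log H)$. Let $U$ consist of the tuples $(r,u_0,u_1,\xi)$, where $u_0,u_1$ are (possibly equal) neighbors of $r\in R$ and $\xi\in\mathbb F_2^d$. For $u\in L$ and $\lambda\in\Sigma_L$, the set $S(u,\lambda)$ contains such a tuple if
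$$u_i=u\quad\text{and}\quad\langle\pi_{ur}(\lambda),\xi\rangle=i\qquad\text{for some }i\in\{0,1\}.$$
The two cases are disjoint and each has density $1/(2|L|)$, so $\sigma=1/|L|$. Given a labeling $\lambda(\cdot)$ that satisfies all edges, a tuple lies in $S(u,\lambda(u))$ exactly when $u=u_i$ for $i=\langle\lambda(r),\xi\rangle$. This proves (a).

For (b), let $t_u$ be the number of sets $S(u,\cdot)$ in $\mathcal F$. For a uniform $u\in L$, put $P_1=\Pr[t_u=1]$ and $P_2=\mathbb E[t_u\mathbf 1_{t_u\ge2}]$, so that $\sigma|\mathcal F|=P_1+P_2$. Fix a triple $(r,u_0,u_1)$ and let $t=t_{u_0}+t_{u_1}$. The covered vectors $\xi$ form a union of $t$ affine hyperplanes, of density at most $t/2$. This bound improves to $3t/8$ in two disjoint cases.

- One of $t_{u_0},t_{u_1}$ is at least 2. For $t\ge3$ the bound is trivial. For $t=2$, both hyperplanes contain the origin, so their union has density at most $3/4$.
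- We have $t_{u_0}=t_{u_1}=1$, and the two labels have different projections at $r$. The projections are then linearly independent, so the union has density $3/4$.

Now choose the triple uniformly. The mean of $t/2$ is $P_1+P_2$, and the first case saves at least $P_2/4$. By the Cauchy–Schwarz inequality, $t_{u_0}=t_{u_1}=1$ has probability at least $P_1^2$.

The probability that this happens with equal projections is at most $\delta$. Indeed, give each $u$ with $t_u=1$ its unique label, label the rest of $L$ arbitrarily, and give each $r$ the projection from a random neighbor. The expected fraction of satisfied edges is at least that probability.

Hence the union of $\mathcal F$ has density at most
$$P_1+P_2-\tfrac14(P_1^2+P_2-\delta).$$
Since $P_1^2\ge4\eta P_1-4\eta^2$, $P_2\ge4\eta P_2$ and $\delta\le\eta^2$, we obtain (b). □

***The Reduction.*** Let $q\ge2$ and $b\ge32$ be integers, let $H=b^q$, and apply Lemma 1. We may assume that $\mathcal S$ covers $U$, since otherwise the formula is certainly unsatisfiable. A *word* is a sequence $y$ of at most $H$ elements of $U$, and its *mass* is $\nu(y)=|U|^{-|y|}$.

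All jobs have unit work. They are grouped into *segments*. A segment $v$ has a weight $\omega(v)\le1$ and is a chain of $\lceil\Lambda\omega(v)\rceil$ jobs, where $\Lambda$ is fixed below. An arc between two segments goes from the last job of one to the first job of the other. There are two kinds of segments.

*Hubs.* For each $k\in\{0,\dots,q-1\}$ and each word $y$ whose length is a positive multiple of $b^k$, there is a *hub* $(k,y)$ of *rank* $k$ and weight
$$\omega(k,y)=\big(\nu(y)\,b^k/H\big)^{1/\alpha}.$$
The hubs of rank 0 are called *gates*. If $|y|<2b^{k+1}$, the first job of the hub is a source.

*Blocks.* The other hubs are reached through blocks. Let $a$ be a multiple of $b^k$ with $2b^{k+1}\le a\le H$, which implies $k\le q-2$. Write $a=a'+h$, where $a'$ is a positive multiple of $b^{k+1}$ and $b^{k+1}\le h<2b^{k+1}$. For each $z\in U^{a'}$ there is a *block* $(k,a,z)$ of rank $k$. It has one segment for each sequence $(S_1,\dots,S_i)\in\mathcal S^i$ with $1\le i\le h$. This segment has *depth* $i$ and weight
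$$\tau_i\big(\nu(z)\,\sigma^i\,b^k/H\big)^{1/\alpha},\qquad\text{where }\tau_i=1/h\text{ for }i<h\text{ and }\tau_h=1.$$
The segments of depth $h$ are the *leaves*. The block has the following arcs.

1. The hub $(k+1,z)$ precedes every segment $(S_1)$, and $(S_1,\dots,S_{i-1})$ precedes $(S_1,\dots,S_i)$.
2. The leaf $(S_1,\dots,S_h)$ precedes every hub $(k,ze)$ with $e\in S_1\times\dots\times S_h$.
3. The last job of the gate $(0,z)$ is a predecessor of *every job* of the block.

A block leads from hubs with words of length $a'$ to hubs with words of length $a>a'$, so the graph is acyclic. The arcs of type 3 allow unneeded segments to be executed cheaply. They also allow a schedule to bypass a block. After bypassing a block of rank $k$, however, a chain must traverse blocks of ranks $k-1,\dots,0$ before it meets another gate.

Let $M$ be the number of segments. Let $\Lambda$ be the least integer such that $\Lambda^{\alpha-1}\ge M$ and $\Lambda\omega(v)\ge1$ for all $v$. Then the work of $v$ lies between $\Lambda\omega(v)$ and $2\Lambda\omega(v)$. We set $m=n$ and $E=4q(2\Lambda)^\alpha$. Both $M$ and the inverse weights are at most $N^{O(H\log H)}$. Hence the construction takes time $N^{O(H\log H)}$, and
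$$n\le2\Lambda M\le N^{O(H\log H)}.\tag{2}$$

***Satisfiable Formulas.***

LEMMA 2. *If the formula is satisfiable, there is a schedule of makespan at most $3q$ and energy at most $E$.*

PROOF. Take the partition of Lemma 1(a), and call a segment of a block *selected* if all its sets belong to the partition. Every hub that does not begin with a source is preceded by a selected leaf.

Run the hubs of rank $k$ during the time unit that starts at $3(q-1-k)$. In the two preceding time units, run the selected segments of the blocks of rank $k$ in order of depth, giving time $\tau_i$ to depth $i$. This is possible because $\sum_i\tau_i<2$. Once the gates are completed, all remaining jobs are available through arcs of type 3. Run them simultaneously for one time unit. The makespan is at most $3q$.

For each rank $k$ there are $H/b^k$ word lengths, and the words of one length have total mass 1. So the hubs of rank $k$ use energy at most $(2\Lambda)^\alpha$. A block $(k,a,z)$ has $\sigma^{-i}$ selected segments of depth $i$, which together use at most $(2\Lambda)^\alpha\tau_i\nu(z)b^k/H$. Summing over $i$, $z$ and $a$ gives at most $2(2\Lambda)^\alpha$ for each rank. The last time unit uses at most $n\le2\Lambda^\alpha$. The total is at most $E$. □

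***Unsatisfiable Formulas.*** Assume now that the formula is unsatisfiable, and fix a schedule of makespan $T$ and energy at most $E$. The *route* of a word $y\in U^H$ is the chain of parents from a source to the last job of the gate $(0,y)$. Let $\varphi(v)$ be the fraction of the words of $U^H$ whose route contains the whole segment $v$. Put $\beta=1-1/\alpha$ and
$$\Psi=\sum_v\omega(v)\varphi(v)^\beta.$$
Let $x_v$ be the total processing time of $v$. The jobs of a route are executed one after the other, so averaging over the routes gives $\sum_v\varphi(v)x_v\le T$. By Hölder's inequality,
$$\Lambda\Psi\le\Big(\sum_v(\Lambda\omega(v))^\alpha x_v^{1-\alpha}\Big)^{1/\alpha}\Big(\sum_v\varphi(v)x_v\Big)^\beta\le E^{1/\alpha}T^\beta.$$
Therefore,
$$T^{\alpha-1}\ge\frac{\Psi^\alpha}{4q\,2^\alpha}.\tag{3}$$

It remains to bound $\Psi$ from below. A route starts with a hub and contains entirely every hub that it meets. The word of each hub extends the word of the previous one, so all these words are prefixes of $y$.

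We say that a route *crosses* the block $(k,a,z)$ if it enters the block from the hub $(k+1,z)$. Such a route contains one whole segment of each depth. If its leaf is $(S_1,\dots,S_h)$, then $y$ starts with $z$ followed by an element of $S_1\times\dots\times S_h$.

LEMMA 3. *If a fraction $p$ of the routes cross a block of rank $k$, then the segments of this block contribute to $\Psi$ at least*
$$\frac p6\Big(\frac{b^{2k+1}}{18H\ln^2H}\Big)^{1/\alpha}.$$

PROOF. Let the block be $(k,a,z)$, with leaves at depth $h$. Put
$$\gamma=\frac{18\ln^2h}{h},\qquad\eta=\frac{2\ln h}{h}.$$
Since $32\le h\le H$, we have $\eta\in[\frac1H,\frac14]$. Let $\psi(v)\le\varphi(v)$ be the fraction of the routes that cross the block through $v$. At each depth these values sum to $p$. Call a segment $v$ of depth $i$ *crowded* if $\psi(v)\ge\gamma\nu(z)\sigma^i$. The number $n_i$ of crowded segments of depth $i$ satisfies
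$$\sigma^in_i\le\frac p{\gamma\nu(z)}.\tag{4}$$
Call a leaf *cheap* if it is crowded and at least $h/2$ of its $h-1$ proper nonempty prefixes are crowded. We claim that the routes crossing through cheap leaves form a fraction at most $p/2$ of all routes.

For $v=(S_1,\dots,S_i)$ with $0\le i\le h$, let $C_v\subseteq U^{h-i}$ be the union of the products $S_{i+1}\times\dots\times S_h$ over the cheap leaves that extend $v$. Let $c(v)$ be its density. For a leaf, $c(v)$ is 1 if $v$ is cheap and 0 otherwise.

For $i<h$ and $e'\in U^{h-i-1}$, the set $\{e\in U:ee'\in C_v\}$ is the union of those $S\in\mathcal S$ for which $e'\in C_{vS}$. We apply either the union bound or Lemma 1(b), and average over $e'$. This gives
$$c(v)\le\sigma\sum_Sc(vS)\qquad\text{and}\qquad c(v)\le(1-\eta)\,\sigma\sum_Sc(vS)+2\eta^2.$$
Expand $c(\emptyset)$, using the second inequality at crowded segments and the first one elsewhere. Each cheap leaf collects at least $h/2$ factors $1-\eta$. By (4),
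$$c(\emptyset)\le(1-\eta)^{h/2}\sigma^hn_h+2\eta^2\sum_{i=1}^{h-1}\sigma^in_i\le\frac p{\gamma\nu(z)}\cdot\frac{1+8\ln^2h}h\le\frac p{2\nu(z)}.$$
A word whose route crosses through a cheap leaf starts with $z$ followed by an element of $C_\emptyset$. Such words have density $\nu(z)c(\emptyset)\le p/2$, which proves the claim.

On every other crossing route, either the leaf is not crowded, or more than $h/2-1$ other segments are not crowded. In both cases, the values $\tau_i$ of its uncrowded segments sum to at least $1/3$. An uncrowded segment of depth $i$ satisfies
$$\omega(v)\psi(v)^\beta\ge\tau_i\,\psi(v)\Big(\frac{b^k}{\gamma H}\Big)^{1/\alpha}.$$
Summing over the uncrowded segments gives at least $\frac p6(b^k/(\gamma H))^{1/\alpha}$. Finally, $1/\gamma\ge b^{k+1}/(18\ln^2H)$. □

LEMMA 4. *If the formula is unsatisfiable, every schedule of energy at most $E$ has makespan*
$$T=\Omega\Big(H^\kappa\big/\big(q\,b^{\alpha+1}\ln^2H\big)^{1/(\alpha-1)}\Big).$$

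PROOF. Cut each route after every gate, and call the pieces *phases*. After a hub of rank $k\ge1$, a route must cross a block of rank $k-1$ and reach a hub of rank $k-1$. So the hubs of a phase have ranks $k,k-1,\dots,0$ for some $k$, which we call the rank of the phase. Let $N_k$ be the average number of phases of rank $k$ in a route.

When a route reaches a hub of rank $i$, the length of its current word grows by less than $2b^{i+1}$. This also holds for its first hub, if we start from length 0. A phase of rank $k$ thus adds less than $4b^{k+1}$ letters. Every route ends at length $H$, so
$$\sum_{k=0}^{q-1}4b^{k+1}N_k\ge H.\tag{5}$$

A phase of rank $k\ge1$ crosses a block of rank $k-1$, to which Lemma 3 applies. A phase of rank 0 contains a gate $v=(0,z)$. Since $\varphi(v)\le\nu(z)$, this gate contributes at least $H^{-1/\alpha}\varphi(v)$ to $\Psi$. Different phases of a route use different blocks and gates. Together with (5), this gives
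$$\Psi\ge\sum_{k=0}^{q-1}\frac{N_k}6\Big(\frac{b^{2k-1}}{18H\ln^2H}\Big)^{1/\alpha}\ge\frac{H}{24b\,(18bH\ln^2H)^{1/\alpha}}\cdot\min_{0\le k<q}b^{k(2/\alpha-1)}.$$
The minimum is 1 if $\alpha\le2$, and at least $H^{2/\alpha-1}$ otherwise. Hence
$$\Psi^\alpha=\Omega\big(H^{\min\{\alpha-1,1\}}/(b^{\alpha+1}\ln^2H)\big),$$
and (3) completes the proof. □

THEOREM 2. *Fix a rational $\alpha>1$ and $\varepsilon\in(0,\kappa)$. The following hold for $\mathrm{OR}_S$, even with unit works and $m=n$.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm has a constant approximation ratio.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial time algorithm has approximation ratio $(\log n)^{\kappa-\varepsilon}$.*

PROOF. Fix an integer $q>\frac{4(\alpha+1)}{(\alpha-1)\varepsilon}$. Then $b^{(\alpha+1)/(\alpha-1)}\le H^{\varepsilon/4}$. For all large $b$, the bounds of Lemmas 2 and 4 therefore differ by a factor of at least $H^{\kappa-\varepsilon/2}$.

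For (a), let $b$ be a large constant. The gap is then as large as we wish, and the reduction takes polynomial time.

For (b), let $b=\lceil\log N\rceil$ with $N$ large. The reduction takes quasi-polynomial time, and (2) gives $\log n=O(H^{1+1/q}\log H)\le H^{1+\varepsilon/2}$. Since $\kappa\le1$, we get $(\log n)^{\kappa-\varepsilon}<H^{\kappa-\varepsilon/2}$. An algorithm with this ratio would decide 3SAT in quasi-polynomial time. □

Preemption does not help when $m=n$, so Theorem 2 covers the preemptive problem as well. Recalling that the bound (1) is attained for $m=n$, we obtain the following limit on the framework.

COROLLARY 1. *Unless $\mathrm P=\mathrm{NP}$, Theorem 3 of* [2] *has no polynomial time extension, with any constant loss in the ratio, to lower bounds that are minima of linear functions. This holds even if $\rho=1$ and each bound is computable in polynomial time.*

## 4. MATCHING ALGORITHMS

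***Algorithms' Ingredients.*** Both algorithms first build a schedule on an unlimited number of processors. This schedule may execute a job several times. Keeping only the copy that finishes first preserves feasibility and does not increase the energy.

Let $\Phi$ be the least energy of a schedule of makespan at most 1 on an unlimited number of processors. Numerical values need only be computed up to constant factors, so we ignore their rounding.

LEMMA 5. *Given a schedule on an unlimited number of processors with makespan $T_0$ and energy at most $C\Phi$, one can compute in polynomial time an $O(T_0C^{1/(\alpha-1)})$-approximate solution for $\mathrm{OR}_S$.*

PROOF. Multiplying all times by $t$ multiplies the energy by $t^{1-\alpha}$. Hence the optimal makespan satisfies $OPT\ge(\Phi/E)^{1/(\alpha-1)}$, and also $T_0C^{1/(\alpha-1)}\ge1$. Rescale the given schedule to energy $E/2$. Its processing times $\vec x'$ satisfy $D_j(\vec x')\le T_0(2C)^{1/(\alpha-1)}OPT$ for all $j$.

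Let $\vec x''$ be the processing times at the common speed that uses energy $E/2$. A common speed minimizes the total processing time for a given energy, so $\frac1m\sum_jx''_j\le2^{1/(\alpha-1)}OPT$. The times $x_j=\min\{x'_j,x''_j\}$ use energy at most $E$ and satisfy both bounds. We finish with the algorithm of Section 2. □

### 4.1 Polynomial Time

We merge jobs in pairs, as Marathe et al. [10] do for trees of small diameter. Their analysis pays for an optimal solution in each of $O(\log n)$ rounds. Here the power function allows us to pay for it only a constant number of times in total.

Add a dummy job 0 of zero work that precedes all sources. Let $d(i,j)$ be the least work of a chain from $i$ to $j$, not counting $i$, and let it be $\infty$ if there is no such chain. Define
$$\Delta(j,j')=\min_i\max\{d(i,j),d(i,j')\},$$
and call a minimizing $i$ the *meeting job* of the pair.

**Algorithm 1**

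1. Let $A=\mathcal J\cup\{0\}$.
2. While $|A|>1$, perform the following round with $g=\lfloor(|A|+2)/4\rfloor$.
   - Repeat $g$ times: remove from $A$ two distinct jobs with minimum $\Delta$, and record shortest chains from their meeting job to both of them, omitting the meeting job itself.
   - Then insert the $g$ meeting jobs into $A$.
3. Give one time unit to each round, in reverse order. In this unit, run each chain recorded in the round at constant speed on its own processor.

For the analysis, let $F$ be the forest of parents of a schedule attaining $\Phi$. For $1\le t\le n$, let $\ell(t)$ be the largest number $\ell$ such that $F$ contains $t$ disjoint chains, each of work at least $\ell$.

LEMMA 6. $\sum_{t=1}^n\ell(t)^\alpha=O(\Phi)$.

PROOF. Link every job that has children in $F$ to a child from which a chain of maximum work starts. This partitions $F$ into chains, which we call *spines*. The work $W_P$ of a spine $P$ is the largest work of a chain of $F$ starting at its first job. Each spine is executed within one time unit, so $\sum_PW_P^\alpha\le\Phi$.

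Consider a chain of $F$ of work at least $\ell$. Either it has work at least $\ell/2$ in the first spine that it meets, or it contains the first job of a second spine, whose work is then at least $\ell/2$. So a family of disjoint such chains has at most $2\sum_P\lfloor2W_P/\ell\rfloor$ members. Therefore,
$$\sum_t\ell(t)^\alpha\le\int_0^\infty2\sum_P\Big\lfloor\frac{2W_P}\ell\Big\rfloor\alpha\ell^{\alpha-1}\,d\ell=2\sum_P\sum_{i\ge1}\Big(\frac{2W_P}i\Big)^\alpha=O(\Phi),$$
because $\alpha>1$. □

THEOREM 3. *For every fixed rational $\alpha>1$, there is a polynomial time $O(\log n)$-approximation algorithm for $\mathrm{OR}_S$.*

PROOF. Job 0 is the meeting job of every pair containing it, so the last set $A$ is $\{0\}$. Suppose that the jobs in $A$ after a round are completed when the time unit of that round starts. Then the jobs in $A$ before the round are completed when the unit ends. By induction, the schedule is feasible. Since $g\ge|A|/5$, each round multiplies $|A|$ by at most $4/5$, and the makespan is $O(\log n)$.

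Whenever a pair is chosen, at least $2g$ jobs are left in $A$. Any $2g$ vertices of the tree $F\cup\{0\}$ can be paired by edge-disjoint paths: take a pairing with the least total number of edges. Removing the top vertex of such a path leaves at most two chains. The heavier one has work at least the value $\Delta$ of the path's endpoints. These $g$ heavier chains are disjoint, so the chosen pair has $\Delta\le\ell(g)$.

The round therefore uses energy at most
$$2g\,\ell(g)^\alpha\le4\sum_{g/2<t\le g}\ell(t)^\alpha.$$
An index $t$ appears in this sum only in rounds that start with $2t\le|A|\le8t$, and there are $O(1)$ such rounds. By Lemma 6, the total energy is $O(\Phi)$. It remains to apply Lemma 5. □

### 4.2 Quasi-Polynomial Time

For $\alpha>2$, it is better to lose the logarithm in the energy than in the time. We use the following result, whose ratio is in fact slightly better than stated.

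THEOREM 4. [4] *Consider a directed graph with $N$ vertices and nonnegative arc costs, a root, a budget $B$, and a nonnegative monotone submodular function on the vertex sets. An arborescence at the root of cost at most $B$, whose value is within a factor $O(\log N)$ of the best such arborescence, can be found in quasi-polynomial time.*

For $X\subseteq\mathcal J$, let $\Phi(X)$ be the least energy needed to execute $\mathcal J\setminus X$ within one time unit on an unlimited number of processors, when the jobs of $X$ are already completed.

LEMMA 7. *Given $X$ and $B$, one can compute in quasi-polynomial time a list of $K=O(\log^2n)$ partial schedules that can follow $X$, each of makespan at most 2 and energy at most $B$, with the following property. If $\Phi(X)\le B$, then some $t=O(\log n)$ members of the list together execute a set $Y$ with $\Phi(X\cup Y)\le2^{-\alpha}B$.*

PROOF. Create a vertex $(j,s,f)$ for each $j\notin X$ and all multiples $s<f$ of $1/n$ in $[0,2]$. It stands for executing $j$ during $[s,f]$, and every arc entering it costs the energy of this execution. There is an arc from $(j,s,f)$ to $(j',f,f')$ whenever $j$ is a predecessor of $j'$. A root has an arc to $(j,0,f)$ whenever $j$ is a source or has a predecessor in $X$. Every arborescence at the root gives a partial schedule whose energy is at most its cost.

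Give each job outside $X$ a prize of 1. The total prize of the distinct jobs represented in a vertex set is monotone and submodular. Let $\rho=O(\log n)$ be the ratio of Theorem 4 on this graph. We call that algorithm $K=\lceil5\rho\log_2n\rceil$ times with budget $B$. After each call, we halve the prizes of the jobs that it executed.

Assume that $\Phi(X)\le B$, and take a schedule attaining $\Phi(X)$. Round its processing times up to multiples of $1/n$, and start every job as early as possible. This gives an arborescence of cost at most $B$ that represents all jobs outside $X$. So each call collects at least a fraction $1/\rho$ of the current total prize. The final total is at most $ne^{-K/(2\rho)}\le2^{-K/(2\rho)}$. Hence every job outside $X$ is executed by at least $K/(2\rho)$ members of the list.

Choose $t=\lceil2\alpha\rho\rceil$ members independently and uniformly, and let $Y$ be the set of jobs they execute. Each job outside $X$ is missed with probability at most $e^{-\alpha}$. Deleting $Y$ from the schedule attaining $\Phi(X)$ leaves a schedule that can follow $X\cup Y$. Its expected energy is at most $e^{-\alpha}B$, so some choice has the required property. □

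**Algorithm 2**

1. Guess $B$ with $\Phi\le B\le2\Phi$, and let $X=\emptyset$.
2. For $i=0,\dots,\lceil\log_2n\rceil-1$:
   - Apply Lemma 7 to $X$ with budget $2^{-\alpha i}B$, and guess the $t$ members of the list.
   - Append them to the schedule, in parallel with each other and with all speeds multiplied by $2^i$. Add their jobs to $X$.
3. Run the remaining jobs in topological order at a common speed, in one time unit.

THEOREM 5. *For every fixed rational $\alpha>1$, there is a quasi-polynomial time $O((\log n)^{1/(\alpha-1)})$-approximation algorithm for $\mathrm{OR}_S$.*

PROOF. Let $w$ be the largest work. Since $w^\alpha\le\Phi\le(nw)^\alpha$, it suffices to try $O(\log n)$ values of $B$. Step 2 has $K^{t\lceil\log_2n\rceil}$ sequences of guesses, so we can try all of them in quasi-polynomial time. Each gives a feasible schedule of makespan at most $\sum_i2\cdot2^{-i}+1\le5$. We keep one of least energy.

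With the right guesses, Lemma 7 ensures that $\Phi(X)\le2^{-\alpha i}B$ before iteration $i$. This iteration uses energy at most
$$t\cdot2^{-\alpha i}B\cdot2^{i(\alpha-1)}=2^{-i}tB.$$
After Step 2, every remaining job has $w_j^\alpha\le\Phi(X)\le B/n^\alpha$, so Step 3 uses energy at most $B$. The total is at most $(2t+1)B=O(\log n)\cdot\Phi$, and Lemma 5 applies. □

## 5. CONCLUSIONS

The linearity assumption in [2] marks a real boundary. Replacing the longest chain to a job by the shortest one preserves Graham's guarantee at fixed speeds, but it makes every constant ratio NP-hard under an energy budget. Assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, the best exponent of $\log n$ achievable in quasi-polynomial time is $\min\{1,\frac1{\alpha-1}\}$.

For $\alpha\le2$ our matching algorithm runs in polynomial time. For $\alpha>2$ it does not, and the best exponent for polynomial time remains open between $\frac1{\alpha-1}$ and 1. Our hard instances also use many processors, and it would be interesting to determine the best ratio as a function of $m$.
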